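\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{A Simpler Analysis of Improved Densification\\ for One Permutation Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Densification fills each empty bin of a one permutation sketch from a non-empty bin. Shrivastava and Li~\cite{SL14b} proved that letting every bin search in its own random direction, left or right, never gives a larger variance than always searching right, and they found the exact difference. Their proof computes both variances, by sorting pairs of bins into types and counting configurations, and then subtracts.

\noindent We obtain the same difference without computing either variance. Searching right has the same distribution as letting one coin choose a common direction, so the law of total variance leaves a single sum of cross terms. A telescoping identity turns its expectation into an expected sum of squares. The proof also covers the case of one non-empty bin, which the original analysis sets aside. The two individual variances follow as a short corollary.
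\end{abstract}

\section{Introduction}

Sparse binary data, such as documents described by the phrases they contain, are naturally treated as subsets of a large universe $\Omega=\{0,1,\dots,D-1\}$. Two non-empty sets $S_1,S_2\subseteq\Omega$ are commonly compared by their {\em resemblance}
\begin{equation}
R=\frac{a}{f},\qquad a=|S_1\cap S_2|,\quad f=|S_1\cup S_2|.
\end{equation}
Minwise hashing~\cite{Broder97,BCFM98} turns a random permutation of $\Omega$ into a hash function on which the two sets collide with probability $R$. For a set of size $d$, computing $k$ such hashes takes $O(dk)$ time.

One permutation hashing~\cite{LOZ12} lowers the cost to $O(d+k)$ by cutting the range of one permutation into $k$ bins, but it leaves some bins without a value. The rotation scheme~\cite{SL14a} fills such a bin by searching to the right. The improved scheme~\cite{SL14b} gives each bin an independent random direction. The main theorem of~\cite{SL14b} (Theorem~5 there) says that the second scheme estimates $R$ with no more variance than the first, and gives the exact gain.

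The proof in~\cite{SL14b} splits each second moment into four sums, according to which bins are empty. Four lemmas evaluate the off-diagonal sums. Two of them count the configurations in which two empty bins borrow from the same bin, including the boundary cases. The results are assembled into two variance formulas, whose difference is the theorem. Later work has concentrated on new densification schemes~\cite{Shr17,Mai19,LLZ19,Jia21,LL21}, and the same four-way expansion reappears in~\cite{Shr17,LL21}. We know of no earlier proof of the theorem that is simpler than the original.

\medskip\noindent{\bf Our Contributions:} The schemes and the variance formulas are due to~\cite{SL14a,SL14b}. What we add is a direct proof.
\begin{itemize}
\item We derive the inequality and the exact gain from one use of the law of total variance and one telescoping sum. We need neither of the two variances, nor the probability that two bins borrow from the same bin.
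\item We do not need the assumption of~\cite{SL14b} that at least two bins are non-empty. The proof also shows that pairwise independent directions suffice.
\item We then recover both variance formulas (Theorems~2 and~4 of~\cite{SL14b}) from one further calculation, which involves only the rotation scheme.
\end{itemize}

\section{Background}\label{sec:background}

\subsection{One Permutation Hashing}

Let $k$ divide $D$, and let $\pi$ be a uniformly random permutation of $\Omega$. Write
\[
\pi(x)=b(x)\,\frac{D}{k}+r(x),\qquad 0\le b(x)<k,\quad 0\le r(x)<\frac{D}{k},
\]
so that $x$ lands in Bin $b(x)$ at position $r(x)$. The bins lie on a circle, and ``right'' means increasing bin number modulo $k$.

Put $U=S_1\cup S_2$. We assume $f=|U|\ge2$, since otherwise $S_1=S_2$ and all hashes collide. A bin is {\em empty} if no element of $U$ lands in it (``simultaneously empty'' in~\cite{SL14b}). Let $N$ be the number of empty bins, written $N_{emp}$ in~\cite{SL14b}, and let $m=k-N\ge1$. The {\em score} $z_t$ of a non-empty Bin $t$ is $1$ if the element of $U$ with the smallest position in that bin belongs to $S_1\cap S_2$, and $0$ otherwise.

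We use only two properties of $\pi$. Both hold because composing a uniform permutation with a fixed one leaves it uniform.
\begin{itemize}
\item[(P1)] Rearranging the $k$ bins as whole blocks, in any fixed way, preserves the distribution of $\pi$.
\item[(P2)] Given the set $\pi(U)$, the restriction of $\pi$ to $U$ is a uniformly random bijection onto $\pi(U)$.
\end{itemize}
The set $\pi(U)$ determines the non-empty bins and the first occupied position in each. By (P2), for distinct non-empty Bins $s$ and $t$,
\begin{equation}\label{eq:scores}
\Pr\big(z_s=1\mid\pi(U)\big)=R,\qquad
\Pr\big(z_s=1,\,z_t=0\mid\pi(U)\big)=\frac{a(f-a)}{f(f-1)}=:\delta .
\end{equation}
In the notation of~\cite{SL14b}, $\delta=R-R\tilde R$ with $\tilde R=\frac{a-1}{f-1}$.

\subsection{The Two Densification Schemes}

To hash a set $S$ at Bin $j$, both schemes walk from $j$ to the first bin that contains an element of $S$, which may be $j$ itself. They return the smallest position of $S$ in that bin, plus $C=\frac Dk+1$ for each step taken. Since $r(x)<C$, the values for the two directions are
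\begin{equation}\label{eq:hashes}
\begin{aligned}
\mathcal H^{\rightarrow}_j(S)&=\min_{x\in S}\big\{C\cdot\big((b(x)-j)\bmod k\big)+r(x)\big\},\\
\mathcal H^{\leftarrow}_j(S)&=\min_{x\in S}\big\{C\cdot\big((j-b(x))\bmod k\big)+r(x)\big\}.
\end{aligned}
\end{equation}
Let $X_j=\one\{\mathcal H^{\rightarrow}_j(S_1)=\mathcal H^{\rightarrow}_j(S_2)\}$ and $Y_j=\one\{\mathcal H^{\leftarrow}_j(S_1)=\mathcal H^{\leftarrow}_j(S_2)\}$.

The rotation scheme always walks right. The improved scheme draws independent fair bits $q_0,\dots,q_{k-1}$, independent of $\pi$, and walks right from Bin $j$ if $q_j=1$ and left otherwise. Their estimators of $R$ are, respectively,
\begin{equation}
\hat R=\frac1k\sum_{j=0}^{k-1}X_j,\qquad
\hat R^+=\frac1k\sum_{j=0}^{k-1}\big[q_jX_j+(1-q_j)Y_j\big].
\end{equation}

The usual minwise argument~\cite{Broder97} applies to Eq.(\ref{eq:hashes}). Each expression in braces is one-to-one in $x$, so its minima over $S_1$ and $S_2$ agree exactly when its minimizer over $U$ lies in $S_1\cap S_2$. Therefore
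\begin{equation}\label{eq:XY}
\begin{aligned}
X_j&=\text{the score of the first non-empty bin among } j,\,j+1,\,j+2,\dots,\\
Y_j&=\text{the score of the first non-empty bin among } j,\,j-1,\,j-2,\dots.
\end{aligned}
\end{equation}
With Eq.(\ref{eq:scores}), this gives $\E X_j=\E Y_j=R$, and hence the known fact~\cite{SL14a,SL14b} that both estimators are unbiased.

\section{Intuition for the Simpler Proof}

The two schemes differ only in the directions they take, so we study the effect of changing one direction:
\begin{equation}
\Delta_j=X_j-Y_j .
\end{equation}
By Eq.(\ref{eq:XY}), $\Delta_j=0$ at a non-empty bin. At an empty bin, $\Delta_j$ is the {\em jump} in score across the gap that contains it, that is, the next score minus the previous one. Figure~\ref{fig:example} gives an example.

\begin{figure}[h]
\[
\begin{array}{l|rrrrrr}
\text{Bin } j&0&1&2&3&4&5\\\hline
\text{score}&1&\mathrm E&\mathrm E&0&\mathrm E&1\\
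X_j&1&0&0&0&1&1\\
Y_j&1&1&1&0&0&1\\
\Delta_j&0&-1&-1&0&1&0
\end{array}
\]
\caption{Six bins, with E marking the empty ones. The gaps after Bins 0, 3 and 5 have jumps $-1$, $1$ and $0$. The last gap contains no empty bin.}\label{fig:example}
\end{figure}

If one coin sets all the directions, these effects add up before they are squared, and the coin contributes variance proportional to $(\sum_j\Delta_j)^2$. Independent coins contribute $\sum_j\Delta_j^2$ instead. What separates the schemes is thus the cross terms $\Delta_i\Delta_j$.

The jumps around a circle sum to zero, so an empty bin placed in a random gap has mean jump zero. Once an empty Bin $i$ sits in a gap, however, that gap offers two places to a second empty Bin $j$, one on each side of $i$. The jump $\Delta_i$ is counted one extra time, and everything else cancels. On average, each cross term is therefore a positive multiple of a square.

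Some ingredients are borrowed. The symmetry between left and right is noted in Sec.~4 of~\cite{SL14b}, and the appendix of that paper places empty bins at random among the non-empty ones. The doubling of a place is the familiar reinforcement step of P\'olya's urn. To our knowledge, the comparison through a common coin and the cancellation of the jumps have not been used for this theorem before.

\section{Variance Comparison of the Two Schemes}\label{sec:main}

The next two lemmas make this intuition exact, and are proved in the Appendix. Sums over $i\ne j$ run over ordered pairs of bins.

\begin{lemma}\label{lem:coins}
\begin{equation}
\Var(\hat R)-\Var(\hat R^+)=\frac1{4k^2}\,\E\bigg[\sum_{i\ne j}\Delta_i\Delta_j\bigg].
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:telescope}
\begin{equation}
\E\bigg[\sum_{i\ne j}\Delta_i\Delta_j\bigg]=\E\bigg[\frac{N-1}{m+1}\sum_i\Delta_i^2\bigg].
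\end{equation}
\end{lemma}

It remains to evaluate the squares. If $m=1$, every $\Delta_i$ is zero. If $m\ge2$ and Bin $i$ is empty, $\Delta_i^2$ is the indicator that the two distinct non-empty bins at the ends of its gap have different scores. Hence, by Eq.(\ref{eq:scores}),
\begin{equation}
\E\bigg[\sum_i\Delta_i^2\,\bigg|\,\pi(U)\bigg]=2\delta N\,\one\{m\ge2\}.
\end{equation}
Since $\pi(U)$ determines $N$ and $m$, substituting this into the two lemmas proves the main theorem.

\begin{theorem}\label{thm:main}
$\Var(\hat R^+)\le\Var(\hat R)$, and the gain is
\begin{equation}\label{eq:main}
\Var(\hat R)-\Var(\hat R^+)=\E\left[\frac{N(N-1)}{2k^2(k-N+1)}\,\one\{m\ge2\}\right]\big(R-R\tilde R\big).
\end{equation}
\end{theorem}

Theorem~5 of~\cite{SL14b} is Eq.(\ref{eq:main}) without the indicator, under that paper's standing assumption $m\ge2$. The assumption is automatic when $f>D/k$. It can also be imposed by conditioning. Indeed, conditioning on any event of positive probability determined by $m$ preserves (P1) and (P2), so all of our results hold conditionally as well. Eq.(\ref{eq:main}) itself needs no such assumption.

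The independence of the bits $q_j$ from one another is used once, to add their variances in Lemma~\ref{lem:coins}. Pairwise independent fair bits therefore give the same gain.

\section{Variance Analysis of Each Scheme}

Theorem~\ref{thm:main} does not depend on this section. It does, however, reduce the variance of the improved scheme to that of the rotation scheme, which we compute in the Appendix.

\begin{theorem}\label{thm:var}
\begin{align}
\Var(\hat R)&=R\tilde R-R^2+\frac{1+A}{k}\,\delta,
& A&=2\,\E\left[\frac{N}{m+1}\right],\label{eq:varold}\\
\Var(\hat R^+)&=R\tilde R-R^2+\frac{k+A^+}{k^2}\,\delta,
& A^+&=kA-\E\left[\frac{N(N-1)}{2(m+1)}\,\one\{m\ge2\}\right].\label{eq:varnew}
\end{align}
\end{theorem}

To compare with~\cite{SL14b}, expand $\delta=R-R\tilde R$. The coefficient of $R\tilde R/k$ in Eq.(\ref{eq:varold}) is
$B=k-1-A=(k+1)\,\E\big[\frac{m-1}{m+1}\big]$. The coefficient of $R\tilde R/k^2$ in Eq.(\ref{eq:varnew}) is $B^+=k^2-k-A^+$. Under the assumption $m\ge2$,
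\[
A^+=\E\left[\frac{N(4k-N+1)}{2(m+1)}\right],\qquad
B^+=\E\left[\frac{2k^3+N^2-N(2k^2+2k+1)-2k}{2(m+1)}\right].
\]
These are the constants of Theorems~2 and~4 in~\cite{SL14b}.

\section{Evaluations}

We illustrate Theorem~\ref{thm:main} on two cases that can be worked out by hand. In both, $S_1=\{0,1\}$ and $S_2=\{0\}$, so $R=\delta=\frac12$.

\medskip\noindent{\bf Case 1: $D=k=4$.} Here $m=N=2$ always. The count $4\hat R$ is uniform on $\{1,2,3\}$, while $4\hat R^+$ is $1$ plus two independent fair bits. The variances are $\frac1{24}$ and $\frac1{32}$. Their difference is $\frac1{96}$, as Eq.(\ref{eq:main}) predicts.

\medskip\noindent{\bf Case 2: $D=6$, $k=3$.} With probability $\frac15$ we have $m=1$, and the estimators coincide. Otherwise $N=1$, and each is uniform on $\{\frac13,\frac23\}$. The gain is zero, in agreement with Eq.(\ref{eq:main}). Dropping the indicator would give $\frac1{180}$, so it is needed in the unconditional statement.

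\section{Conclusion}

The gain from improved densification is the difference between tossing one coin for all bins and tossing one coin for each. That difference consists of cross terms, and these average to squares because the jumps in score around a circle cancel. The two observations give the theorem of Shrivastava and Li, with its exact constant, for any number of non-empty bins.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:coins}}

By Eq.(\ref{eq:XY}), reversing the order of the bins exchanges $\sum_jX_j$ and $\sum_jY_j$. By (P1), these sums have the same distribution. So if $q$ is a single fair bit independent of $\pi$, then $\hat R$ has the same distribution as
\[
\frac1k\sum_j(Y_j+q\Delta_j),\qquad\text{whereas}\qquad
\hat R^+=\frac1k\sum_j(Y_j+q_j\Delta_j).
\]
Given $\pi$, the two displayed variables have the same mean, and their variances are
\[
\frac1{4k^2}\Big(\sum_j\Delta_j\Big)^2\qquad\text{and}\qquad\frac1{4k^2}\sum_j\Delta_j^2 .
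\]
Apply $\Var(Z)=\Var(\E[Z\mid\pi])+\E[\Var(Z\mid\pi)]$ to each, and subtract. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:telescope}}\label{app:telescope}

By (P1), we may generate $\pi$ by drawing $\pi_0$ from the same distribution and then shuffling its $k$ bins uniformly at random. Let each bin keep its name as it moves; the sums in the lemma do not depend on how the bins are named. Condition on $\pi_0$ throughout. This fixes $N$, $m$, which bins are empty, and all the scores.

Fix distinct empty Bins $i$ and $j$, and delete the other empty bins. This changes neither $\Delta_i$ nor $\Delta_j$, and leaves $m+2$ bins in a uniformly random cyclic order. Let $O$ be the cyclic order of the $m+1$ of them other than $j$. Then $O$ determines $\Delta_i$, and given $O$, Bin $j$ is equally likely to lie in each of the $m+1$ places between neighbors in $O$.

List the scores from left to right around $O$ as $w_1,\dots,w_m$, and put $w_{m+1}=w_1$. If Bin $j$ lies in the gap from $w_t$ to $w_{t+1}$, then $\Delta_j=w_{t+1}-w_t$. Each of these $m$ gaps is one place, except that the gap containing Bin $i$ is two places. Hence
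\[
\E[\Delta_j\mid O]=\frac1{m+1}\bigg[\sum_{t=1}^m(w_{t+1}-w_t)+\Delta_i\bigg]=\frac{\Delta_i}{m+1},
\]
and so $\E[\Delta_i\Delta_j]=\E[\Delta_i^2]/(m+1)$. Sum over the $N-1$ choices of $j$ and then over $i$, recalling that $\Delta$ vanishes at non-empty bins. Averaging over $\pi_0$ gives the lemma. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:var}}

Call the first non-empty bin among $j,j+1,\dots$ the {\em source} of Bin $j$. By Eqs.(\ref{eq:scores}) and~(\ref{eq:XY}), $\E[X_iX_j\mid\pi(U)]$ equals $R$ if $i$ and $j$ have the same source, and $R-\delta=R\tilde R$ otherwise. Let $W$ be the number of unordered pairs of distinct bins with the same source. Then
\[
\Var(\hat R)=R\tilde R-R^2+\frac{k+2\,\E W}{k^2}\,\delta .
\]
Exactly $N$ of these pairs consist of an empty bin and its source. The others consist of two empty bins, and correspond one-to-one to the ordered pairs $(i,j)$ of distinct empty bins for which a walk to the right from $i$ meets $j$ before any non-empty bin. In the setting of Sec.~\ref{app:telescope}, this means that $j$ takes the place immediately to the right of $i$, which has probability $\frac1{m+1}$. Since $m+N=k$,
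\[
\E W=\E\left[N+\frac{N(N-1)}{m+1}\right]=k\,\E\left[\frac{N}{m+1}\right].
\]
This proves Eq.(\ref{eq:varold}). Subtracting Eq.(\ref{eq:main}) gives Eq.(\ref{eq:varnew}). \hfill$\square$

\begin{thebibliography}{10}

\bibitem{Broder97}
A.~Z. Broder.
\newblock On the resemblance and containment of documents.
\newblock In {\em Compression and Complexity of Sequences}, pages 21--29, 1997.

\bibitem{BCFM98}
A.~Z. Broder, M.~Charikar, A.~M. Frieze, and M.~Mitzenmacher.
\newblock Min-wise independent permutations.
\newblock In {\em STOC}, pages 327--336, 1998.

\bibitem{Jia21}
P.~Jia, P.~Wang, J.~Zhao, S.~Zhang, Y.~Qi, M.~Hu, C.~Deng, and X.~Guan.
\newblock Bidirectionally densifying LSH sketches with empty bins.
\newblock In {\em SIGMOD}, 2021.

\bibitem{LLZ19}
P.~Li, X.~Li, and C.-H. Zhang.
\newblock Re-randomized densification for one permutation hashing and bin-wise consistent weighted sampling.
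\newblock In {\em NeurIPS}, 2019.

\bibitem{LOZ12}
P.~Li, A.~B. Owen, and C.-H. Zhang.
\newblock One permutation hashing.
\newblock In {\em NIPS}, 2012.

\bibitem{LL21}
X.~Li and P.~Li.
\newblock C-OPH: Improving the accuracy of one permutation hashing (OPH) with circulant permutations.
\newblock arXiv:2111.09544, 2021.

\bibitem{Mai19}
T.~Mai, A.~Rao, M.~Kapilevich, R.~A. Rossi, Y.~Abbasi-Yadkori, and R.~Sinha.
\newblock On densification for minwise hashing.
\newblock In {\em UAI}, 2019. PMLR 115:831--840.

\bibitem{Shr17}
A.~Shrivastava.
\newblock Optimal densification for fast and accurate minwise hashing.
\newblock In {\em ICML}, 2017. arXiv:1703.04664.

\bibitem{SL14a}
A.~Shrivastava and P.~Li.
\newblock Densifying one permutation hashing via rotation for fast near neighbor search.
\newblock In {\em ICML}, 2014.

\bibitem{SL14b}
A.~Shrivastava and P.~Li.
\newblock Improved densification of one permutation hashing.
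\newblock In {\em UAI}, 2014. arXiv:1406.4784.

\end{thebibliography}

\end{document}
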